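\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ez}{\mathrm{e}_3}

\begin{document}

\title{The Least Rotation Needed for Practical Position Tracking Below a Minimum Thrust\\with Application to Multirotor Free Fall}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A vehicle whose thrust cannot be switched off can imitate free fall only by turning its thrust vector. This paper determines how much turning is necessary. The vehicle is drag-free, its thrust acceleration is at least $U>0$, and neither its thrust nor its angular acceleration is bounded above. To stay within a distance $\Delta$ of a ballistic reference, the thrust direction must turn at a long-run mean rate of at least $\Gamma_\star\sqrt{U/\Delta}$, where $\Gamma_\star\approx0.9551$ is explicit and sharp. Steady spin, whose constant is one, is not optimal. The bound is approached by a rosette that alternates fixed pointing with rapid turns of about $113.1^\circ$. For every smooth reference on a finite horizon, the least total rotation is $\sqrt{U/\Delta}$ times the time integral of a single profile $\Gamma$, up to a lower-order term as $\Delta\to0$. The argument of $\Gamma$ is the ratio $c$ of commanded to minimum thrust. We prove that $\Gamma(c)$ has order $(1-c)^{5/6}$ for $c<1$, so steady coning loses an unbounded factor near the minimum thrust. The lower bounds apply to every controller. The upper bounds are open-loop constructions.
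\end{abstract}

\begin{IEEEkeywords}
Aerospace control, Geometric inequalities, Optimal control, Performance limitations, Underactuated vehicles.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{T}{he} question studied here comes from a simulation by Willebeek-LeMair and Woolsey~\cite{WW}. Geometric controllers for multirotor unmanned aerial vehicles (UAVs) point the thrust along a commanded vector, and that direction is undefined in free fall~\cite{Hua,Lee}. The practical complete tracking (PCT) controllers of~\cite{WWp,WW} pass through this singularity by accepting a bounded error, and the design in~\cite{WW} also admits a strictly positive minimum thrust. When the simulated aircraft of~\cite{WW} is asked to follow a ballistic arc, it rotates, so that the thrust it cannot shed averages out. How much of that rotation is unavoidable, and is spinning the most economical way to supply it?

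The analysis in~\cite{WW} does not address this question. It treats the surplus thrust as a disturbance and obtains an error bound that the minimum thrust keeps away from zero. Fast oscillation can make such errors arbitrarily small, as is familiar from relaxation theory~\cite{AC} and from transverse functions~\cite{MS}. Accuracy is therefore bought with rotation. We measure the price by the \emph{slew}, the total angle traveled by the thrust direction.

The closest earlier result is the inequality of F\'ary and Chakerian~\cite{Fary,Chak}, often called the DNA inequality: a curve in the unit ball has length at most two plus its total curvature~\cite[Prop.~6.1]{Sul}. It has been extended to other planar regions~\cite{LR,NP}. In commanded free fall, the slew is the total curvature of the curve traced by the velocity error. The inequality thus shows that steady spin is optimal in the long run when the \emph{velocity} error is confined to a ball. It says less about \emph{position} error. If the thrust acceleration is fixed at $U$ and the position tolerance is $\Delta$, the Landau--Hadamard inequality bounds the velocity error by $\sqrt{2U\Delta}$ away from the ends of the time interval. This gives the first row of Table~\ref{tab:rates}. With the unbounded thrust allowed in~\cite{WW}, that velocity bound is unavailable.

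\begin{table}[t]
\centering
\caption{Mean slew rate in free fall, in units of $\sqrt{U/\Delta}$.}
\label{tab:rates}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\hline\hline
\textbf{Argument or motion} & \textbf{Thrust} & \textbf{Rate}\\
\hline
Classical inequalities & $u\equiv U$ & $\geq 1/\sqrt2$\\
Flips along a diameter & $u\equiv U$ & $1.1107$\\
Steady spin & $u\equiv U$ & $1$\\
\hline
This work, rosette & $u\equiv U$ & $\Gamma_\star\approx0.9551$\\
This work, lower bound & $u\geq U$ & $\geq\Gamma_\star$\\
\hline\hline
\end{tabular}
\end{table}

Related costs appear in the control literature. Thruster switchings of confined double integrators are studied in~\cite{GGL}, and the total variation of a control is penalized in~\cite{Kaya,CGPT}. Those works do not treat the path length of a thrust direction under a minimum thrust. We are not aware of an earlier solution of that problem.

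There are three contributions, all for the drag-free model of Section~\ref{sec:problem}. First, we prove a sharp second-order counterpart of the F\'ary--Chakerian inequality (Theorem~\ref{thm:freefall}). It determines the least slew in free fall to within five radians for every duration and tolerance, and the circle is not extremal. Second, for a constant command equal to a fraction $c<1$ of the minimum thrust, we show that the least slew rate has order $(1-c)^{5/6}$ (Theorem~\ref{thm:floor}). Steady coning has order $(1-c)^{3/4}$. Third, we obtain the small-tolerance asymptotics of the least slew for every smooth reference on a finite horizon (Theorem~\ref{thm:general}).

Section~\ref{sec:problem} defines the least slew, and Section~\ref{sec:analysis} proves the three theorems. Section~\ref{sec:uav} draws consequences for multirotor controllers. Section~\ref{sec:conclusions} lists what remains open.

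Throughout, $\|\cdot\|$ is the Euclidean norm, $p\cdot q$ is the inner product, $\mathbb{S}^2$ is the unit sphere, and $\ez$ is the third coordinate vector. The matrix of the cross product with $p$ is $p^\wedge$. For a real number $r$, write $r_\pm=\max\{\pm r,0\}$.

\section{Problem Formulation}\label{sec:problem}

The multirotor model of~\cite{WW}, in its gimbal form, is
\begin{equation}\label{eq:uav}
\ddot x=g\ez+m^{-1}u_1\lambda,\qquad \dot R=R\omega^\wedge,\qquad \dot\omega=u_2 .
\end{equation}
Here $x\in\RR^3$ is position, $R\in SO(3)$ is attitude, and $\lambda=R\ez$ is the thrust direction. The inputs $u_1\geq U_1>0$ and $u_2\in\RR^3$ are piecewise continuous and otherwise unrestricted.

Given a smooth reference $x^\star$, set $e=x-x^\star$, $u=u_1/m$, and $U=U_1/m$. Call $a=\ddot x^\star-g\ez$ the \emph{command}. Then
\begin{equation}\label{eq:error}
\ddot e(t)=u(t)\lambda(t)-a(t),\qquad u(t)\geq U,\quad \lambda(t)\in\mathbb{S}^2 .
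\end{equation}
A \emph{motion} is a solution of~\eqref{eq:error} with $e,\lambda\in C^1$ and $u$ piecewise continuous. Every trajectory of~\eqref{eq:uav} gives a motion, and $\|\dot\lambda\|\leq\|\omega\|$. Conversely, a motion with $\lambda\in C^\infty$ comes from a trajectory with $\|\omega\|=\|\dot\lambda\|$, found by solving $\dot R=(\lambda\times\dot\lambda)^\wedge R$.

\begin{definition}\label{def:slew}
The \emph{slew} of a motion on a compact interval $I$ is $S=\int_I\|\dot\lambda\|\dd t$. The \emph{least slew} $\calS_\Delta(a;I)$ is the infimum of $S$ over all motions with $\max_I\|e\|<\Delta$.
\end{definition}

\begin{remark}
The initial state is free in Definition~\ref{def:slew}, and the whole reference may be known in advance. Only position is constrained, whereas the PCT objective of~\cite{WW} constrains velocity as well. A lower bound on $\calS_\Delta$ therefore applies to every controller once its error has entered the tolerance.
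\end{remark}

It is convenient to allow instantaneous turns. In a \emph{relaxed motion}, $\lambda$ is piecewise $C^1$ with finitely many jumps on each compact interval. Each jump adds its angle, which is at most $\pi$, to the slew. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lem:smooth}
The value of $\calS_\Delta(a;I)$ is unchanged if the infimum is taken over relaxed motions, or only over motions with $\lambda\in C^\infty$.
\end{lemma}

\begin{lemma}\label{lem:splice}
If $I$ is divided into consecutive intervals $I_1,\dots,I_N$, then
\begin{equation}\label{eq:splice}
\sum_j\calS_\Delta(a;I_j)\leq\calS_\Delta(a;I)\leq\sum_j\calS_\Delta(a;I_j)+3\pi N .
\end{equation}
If $\|a-\tilde a\|\leq\eta$ on an interval $I$ of length $\tau$, then
\begin{equation}\label{eq:freeze}
\calS_{\Delta+\eta\tau^2/2}(\tilde a;I)\leq\calS_\Delta(a;I).
\end{equation}
\end{lemma}

\section{Least Slew Analysis}\label{sec:analysis}

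We first show that a constant command has a well-defined least slew rate. That rate is then computed in free fall and estimated for all other constant commands. Time-varying commands are treated last.

\subsection{Constant Commands}

Let $G(c,L)$ be the least slew on $[0,L]$ when $U=\Delta=1$ and $a$ is constant with $\|a\|=c$. Rotating space and rescaling length and time shows that, for any constant command,
\begin{equation}\label{eq:scale}
\calS_\Delta(a;[0,T])=G\bigl(\|a\|/U,\;T\sqrt{U/\Delta}\bigr).
\end{equation}

\begin{proposition}\label{prop:profile}
The limit $\Gamma(c)=\lim_{L\to\infty}G(c,L)/L$ exists, and
\begin{equation}\label{eq:linear}
\Gamma(c)L-3\pi\leq G(c,L)\leq\Gamma(c)L\qquad\forall\,L>0 .
\end{equation}
The profile $\Gamma$ vanishes on $[1,\infty)$ and is H\"older continuous with exponent $1/3$.
\end{proposition}

\begin{IEEEproof}
For $c\geq1$, the thrust $u\lambda=a$ gives $G=0$. For $c<1$, a fixed unit thrust along $a$ (in any direction if $a=0$) gives $G(c,1)=0$. By~\eqref{eq:splice}, $G$ is finite and nondecreasing in $L$, and
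\[
NG(c,L)\leq G(c,NL)\leq N\bigl(G(c,L)+3\pi\bigr).
\]
Hence every limit point of $G(c,L')/L'$ as $L'\to\infty$ lies between $G(c,L)/L$ and $(G(c,L)+3\pi)/L$. Since $L$ is arbitrary, the limit exists and~\eqref{eq:linear} holds. Taking $L=1$ gives $\Gamma\leq3\pi$.

Let $\eta=|c-\tilde c|\in(0,1]$, $L=\eta^{-1/3}$, and $q=(1+\eta L^2/2)^{1/2}$. By~\eqref{eq:freeze} and~\eqref{eq:scale}, $G(\tilde c,L/q)\leq G(c,L)$. Then~\eqref{eq:linear} gives $\Gamma(\tilde c)\leq q(\Gamma(c)+3\pi/L)=\Gamma(c)+O(\eta^{1/3})$, uniformly in $c$.
\end{IEEEproof}

One consequence is used repeatedly. Suppose that a relaxed motion with $U=1$ and constant command has $\|e\|\leq1$ for all time and long-run mean slew rate $\Omega$. It meets every tolerance $\Delta>1$, so~\eqref{eq:scale} gives $\Gamma(c)\leq\Omega$.

\subsection{Commanded Free Fall}

Until Theorem~\ref{thm:freefall}, take $a=0$ and $U=\Delta=1$. Define
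\begin{equation}\label{eq:constant}
\Gamma_\star=\min_{0<\alpha\leq\pi/2}\ \alpha\sqrt{\cot^2\alpha+\tfrac12},\qquad k=\frac{2}{\Gamma_\star}.
\end{equation}
The minimized function tends to one as $\alpha\to0$. On $(0,\pi/2)$, its derivative has the sign of $j(\alpha)=(1+\cos^2\alpha)\tan\alpha-2\alpha$. Now $j(0)=0$, $j'=-\tan^2\alpha\cos2\alpha$, and $j\to\infty$ as $\alpha\to\pi/2$. The minimizer is therefore the unique root $\alpha_\star\in(0,\pi/2)$ of
\begin{equation}\label{eq:angle}
2\alpha\cot\alpha=1+\cos^2\alpha ,
\end{equation}
and $\Gamma_\star<1$, so $k>2$. Numerically, $\alpha_\star\approx0.9874$, $2\alpha_\star\approx113.1^\circ$, and $\Gamma_\star\approx0.9551$.

\subsubsection{Constructing the Rosette}
Set $b_\star=\alpha_\star/\Gamma_\star$ and $w_\star=b_\star\cot\alpha_\star$, so that $w_\star^2+b_\star^2/2=1$. Identify a plane in $\RR^3$ with $\mathbb{C}$ and let $z=\exp(2i\alpha_\star)$. The \emph{rosette} is the chain of parabolic arcs
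\begin{equation}\label{eq:rosette}
e(2nb_\star+\tau)=z^n\bigl(1-\tfrac12\tau^2+iw_\star\tau\bigr),\quad |\tau|\leq b_\star,\ n\in\mathbb{Z}.
\end{equation}

\begin{lemma}\label{lem:rosette}
The rosette is a relaxed motion with $u\equiv1$, $\|e\|\leq1$, and mean slew rate $\Gamma_\star$.
\end{lemma}

\begin{IEEEproof}
At $\tau=\pm b_\star$, the arc $n=0$ has position $w_\star(w_\star\pm ib_\star)$ and velocity $i(w_\star\pm ib_\star)$. Because $w_\star+ib_\star=z(w_\star-ib_\star)$, consecutive arcs join with equal position and velocity. On each arc,
\[
\|e\|^2=1-\tau^2\bigl(\tfrac12b_\star^2-\tfrac14\tau^2\bigr)\leq1,\qquad \ddot e=-z^n .
\]
The thrust turns by $2\alpha_\star$ once every $2b_\star$ units of time.
\end{IEEEproof}

\begin{remark}
The rosette is not periodic. If $\alpha_\star/\pi$ were rational, then~\eqref{eq:angle} would make $\alpha_\star$, and hence $\pi$, algebraic.
\end{remark}

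\subsubsection{Reducing to Two Variables}
For the lower bound, fix any motion on $[0,L]$ with $\|e\|<1$, and let $v=\dot e$. The image of $v$ is a Lipschitz curve and has measure zero. Replacing $e$ by $e-tv_0$, for a small $v_0$ outside that image, we may assume that $v$ never vanishes.

Use the impulse $s=\int_0^tu\in[0,\bar s]$ as the independent variable, and let a prime denote $\mathrm{d}/\mathrm{d}s$. All functions of $s$ that we differentiate are Lipschitz, and relations between derivatives hold almost everywhere. We have
\begin{equation}\label{eq:impulse}
v'=\lambda,\qquad e'=\frac vu,\qquad \int\frac{\mathrm{d}s}{u}=L,\qquad\int\|\lambda'\|\dd s=S .
\end{equation}
Let $V=\|v\|$ and $\psi=\pi/2-\angle(v,\lambda)\in[-\pi/2,\pi/2]$. The velocity components across and along the thrust are
\[
w=V\cos\psi\geq0,\qquad b=V\sin\psi=v\cdot\lambda .
\]
Define $\varrho=w/V^2-\psi'$. Since $V'=\sin\psi$,
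\begin{equation}\label{eq:reduced}
w'=b\varrho,\qquad b'=1-w\varrho,\qquad|\varrho|\leq\|\lambda'\| .
\end{equation}
To verify the inequality, note that $b'=1+v\cdot\lambda'$ and $|v\cdot\lambda'|\leq w\|\lambda'\|$. This settles the case $w>0$. Where $w=0$, the angle $\psi$ is extremal, so $\psi'=0$ and $\varrho=0$.

Reversing time produces another motion. It changes the signs of $v$, $b$, and $\psi$, and it preserves $w$ and $\varrho$. This symmetry reduces the case $b<0$ to the case $b>0$ below.

The proof is organized around the function
\begin{equation}
\ell(w,b)=3-w^2-\tfrac32b^2 .
\end{equation}
Its origin is a stopping distance. If $u\equiv1$, confinement for all past and future time forces $-e\cdot\lambda+b^2/2\leq1$, with equality on the rosette. Consequently $2-(e\cdot v)'\leq\ell$. Lemma~\ref{lem:confine} replaces this observation by one that holds for arbitrary thrust. Lemma~\ref{lem:storage} shows that the integral of $\ell$ must be paid for by slew.

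\subsubsection{Designing a Storage Function}
Regard $V$ and $\psi$ as polar coordinates of $(w,b)\neq(0,0)$. For $w,b\geq0$, define
\begin{align}
\Phi_0(w,b)&=(3-w^2)b-\tfrac12b^3,\qquad D=k\psi-\Phi_0,\notag\\
\Phi(w,b)&=\Phi_0(w,b)+\min_{h\geq0}D(w,b+h).\label{eq:storage}
\end{align}
Extend $\Phi$ to $b<0$ as an odd function of $b$. With subscripts denoting partial derivatives,
\begin{equation}\label{eq:partials}
D_b=\frac{kw}{V^2}-\ell,\qquad D_w=2wb-\frac{kb}{V^2}.
\end{equation}

\begin{lemma}\label{lem:storage}
The function $\Phi$ is locally Lipschitz away from the origin, satisfies $|\Phi|\leq k\pi/2$, and equals $k\psi$ where $V\geq\sqrt2$. Along the motion,
\begin{equation}\label{eq:dissipation}
\Phi'\geq\ell-k\varrho_+ .
\end{equation}
\end{lemma}

\begin{IEEEproof}
First, $D\geq0$. Indeed, $D(w,0)=0$. For $\psi>0$, put $q=\cos^2\psi+\frac12\sin^2\psi$. Maximizing over $V$ and applying~\eqref{eq:constant} gives
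\[
\Phi_0=(3V-qV^3)\sin\psi\leq\frac{2}{\sqrt{\cot^2\psi+1/2}}\leq k\psi .
\]

Second, $D_b\geq0$ where $V\geq\sqrt2$. For fixed $V$, the expression $D_b=kw/V^2-3+\frac32V^2-\frac12w^2$ is concave in $w\in[0,V]$. It is nonnegative at $w=0$. It is positive at $w=V$ because
\begin{equation}\label{eq:cubic}
r(3-r^2)\leq2<k\qquad\forall\,r\geq0 .
\end{equation}

The minimum in~\eqref{eq:storage} may therefore be taken over $h\in[0,\sqrt2]$, and $\Phi=k\psi$ where $V\geq\sqrt2$. Also $\Phi(w,0)=0$, so the odd extension is locally Lipschitz. For $b\geq0$ and $V\leq\sqrt2$, we have $0\leq\Phi_0\leq\Phi\leq k\psi$. This proves the first assertions.

Almost everywhere on $\{b=0\}$, both $b'$ and $\Phi'$ vanish. There $\varrho=1/w$, and~\eqref{eq:dissipation} follows from~\eqref{eq:cubic}.

Next take an interior point of differentiability at which $b>0$, and fix a minimizer $h$ in~\eqref{eq:storage} at that point. Along the motion, $\Phi_0(w,b)+D(w,b+h)$ touches $\Phi$ from above there, so the two have the same derivative. If $h=0$, minimality gives $D_b\geq0$, and
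\[
\Phi'=k\psi'=\ell+D_b-k\varrho\geq\ell-k\varrho_+ .
\]
If $h>0$, let $\hat b=b+h$. Then $D_b(w,\hat b)=0$, and~\eqref{eq:reduced} yields
\[
\Phi'=\ell-M\varrho,\qquad M=w\bigl(3-w^2+\tfrac12b^2\bigr)-bD_w(w,\hat b).
\]
By~\eqref{eq:partials}, the condition $D_b(w,\hat b)=0$ implies both $\ell(w,\hat b)\geq0$ and
\[
-\hat bD_w(w,\hat b)=k-w\bigl(3-w^2+\tfrac12\hat b^2\bigr).
\]
Substitution, with $\vartheta=b/\hat b\in(0,1)$, gives
\[
M=\vartheta k+(1-\vartheta)\,w\bigl(3-w^2-\tfrac12b\hat b\bigr).
\]
The quantity multiplying $1-\vartheta$ lies between $w\ell(w,\hat b)\geq0$ and $w(3-w^2)<k$. Hence $0\leq M\leq k$, and~\eqref{eq:dissipation} follows. Time reversal preserves $\Phi'$, $\ell$, and $\varrho$, which covers $b<0$.
\end{IEEEproof}

\subsubsection{Using the Position Constraint}
Define
\[
Y=(e\cdot v)\min\{1,\sqrt2/V\},\qquad W=\{s\in(0,\bar s)\mid V<\sqrt2\}.
\]
The function $Y$ is Lipschitz, and $|Y|\leq\sqrt2$.

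\begin{lemma}\label{lem:confine}
The motion satisfies
\begin{equation}\label{eq:confine}
\int_W\Bigl(\frac2u-Y'\Bigr)\dd s\leq\int_W(\ell+\varrho_-)\dd s+0.6 .
\end{equation}
\end{lemma}

\begin{IEEEproof}
On $W$ we have $Y'=V^2/u+e\cdot\lambda$. On $W\cap\{b=0\}$, therefore,
\[
2/u-Y'\leq(2-V^2)/u+1\leq3-V^2=\ell .
\]

Let $I=(s_0,s_1)$ be a component of the open set $W\cap\{b>0\}$. The speed $V$ increases on $I$, so $b(s_0)=0$ unless $s_0=0$. On $[s_0,s_1]$, define
\begin{align*}
\chi(s)&=\max\Bigl\{s_0,\ \max_{s_0\leq r\leq s}\bigl(r-b(r)\bigr)\Bigr\},\\
\sigma(r)&=\max\{s\in[s_0,s_1]\mid\chi(s)\leq r\}.
\end{align*}
The function $\chi$ is continuous and nondecreasing, with $s_0\leq\chi(s)\leq s$. Thus $\chi(s)\leq r\leq s$ holds exactly when $r\leq s\leq\sigma(r)$. Put $K(r)=v(r)\cdot v(\sigma(r))$, and note that $K\leq2$. For any bounded measurable weight $f$, Fubini's theorem and $v'=\lambda$ give
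\begin{equation}\label{eq:fubini}
\int_I\Bigl(fV^2+\lambda(s)\cdot\int_{\chi(s)}^sfv\dd r\Bigr)\dd s=\int_IfK\dd r .
\end{equation}

We apply~\eqref{eq:fubini} twice. For $f=1/u$, the inner integral is $e(s)-e(\chi(s))$. Since $\|e(\chi(s))\|\leq1$, it follows that $\int_IY'\geq\int_I(K/u-1)$. Hence
\begin{equation}\label{eq:dropu}
\int_I\Bigl(\frac2u-Y'\Bigr)\leq\int_I\Bigl(\frac{2-K}{u}+1\Bigr)\leq\int_I(3-K).
\end{equation}
The second inequality uses $K\leq2$ and $u\geq1$. It removes the thrust magnitude from the problem.

For $f=1$, use $\lambda(s)\cdot v(r)\geq b(s)-(s-r)$ and write $\beta=s-\chi(s)\in[0,b]$. This gives $\int_IK\geq\int_I(V^2+b\beta-\beta^2/2)$. Together with~\eqref{eq:dropu},
\begin{equation}\label{eq:remainder}
\int_I\Bigl(\frac2u-Y'\Bigr)\leq\int_I\ell+\frac12\int_I(b-\beta)^2 .
\end{equation}

It remains to bound the last term. If $\chi(s)=r-b(r)$ for some $r\in[s_0,s]$, then $b(s)-\beta(s)=\int_r^s(b'-1)$. If $\chi(s)=s_0$, then $b(s)-\beta(s)=b(s_0)+\int_{s_0}^s(b'-1)$. By~\eqref{eq:reduced}, $b'-1\leq\sqrt2\varrho_-$ on $I$. In both cases,
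\[
0\leq b-\beta\leq\min\Bigl\{b,\ b(s_0)+\sqrt2\int_I\varrho_-\Bigr\}.
\]
Moreover, $(V^2/2)'=b$ gives $\int_Ib\leq1-b(s_0)^2/2$. Therefore
\[
\frac12\int_I(b-\beta)^2\leq\frac{b(s_0)}2\Bigl(1-\frac{b(s_0)^2}2\Bigr)+\int_I\varrho_- .
\]
The first term on the right is less than $0.3$, and it vanishes for all but at most one component. Time reversal preserves $Y'$ and gives the same estimates on $W\cap\{b<0\}$. Summing over the countably many components proves~\eqref{eq:confine}.
\end{IEEEproof}

\subsubsection{Obtaining the Sharp Bound}
The two lemmas handle low speeds. At high speeds we differentiate $e\cdot v/V$, as in the standard proof of the F\'ary--Chakerian inequality~\cite{Chak,Sul}.

\begin{theorem}\label{thm:freefall}
We have $\Gamma(0)=\Gamma_\star$. For all $U,\Delta,T>0$,
\begin{equation}\label{eq:main}
\Gamma_\star T\sqrt{U/\Delta}-5\ \leq\ \calS_\Delta(0;[0,T])\ \leq\ \Gamma_\star T\sqrt{U/\Delta}.
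\end{equation}
\end{theorem}

\begin{IEEEproof}
By~\eqref{eq:scale}, it suffices to take $U=\Delta=1$ and $T=L$. On $\{V\geq\sqrt2\}$ we have $Y=\sqrt2\,e\cdot v/V$ and $\Phi=k\psi$. Lipschitz functions that agree on a set have equal derivatives almost everywhere on it. Since $\|(v/V)'\|=w/V^2$, on this set
\[
Y'\geq\frac{\sqrt2V}{u}-\frac{\sqrt2w}{V^2}\geq\frac2u-\frac{kw}{V^2}=\frac2u-\Phi'-k\varrho .
\]
Integrate this inequality, add~\eqref{eq:confine}, and bound $\ell$ by~\eqref{eq:dissipation}. In view of~\eqref{eq:impulse} and~\eqref{eq:reduced},
\begin{align*}
2L&\leq\int_0^{\bar s}\bigl(Y'+\Phi'+k|\varrho|\bigr)\dd s+0.6\\
&\leq2\sqrt2+k\pi+kS+0.6 .
\end{align*}
Division by $k>2$ gives $\Gamma_\star L\leq S+\pi+\sqrt2+0.3<S+5$. This is the lower bound, and it implies $\Gamma(0)\geq\Gamma_\star$. Lemma~\ref{lem:rosette} gives $\Gamma(0)\leq\Gamma_\star$. The upper bound now follows from~\eqref{eq:linear}.
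\end{IEEEproof}

\begin{remark}
The proof also works in $\RR^2$, and the rosette is planar. Theorem~\ref{thm:freefall} therefore holds with the same constants for a planar vehicle with a pivoted thruster~\cite{WWp} and a positive minimum thrust. In free fall, the second gimbal axis does not lower the least slew rate.
\end{remark}

\subsection{Commands Below the Minimum Thrust}

Again take $U=\Delta=1$, and let $a=c\,\ez$ with $0\leq c<1$. The natural way to shed surplus thrust is to cone steadily about $a$ with $u\equiv1$. The lateral acceleration is then $\varsigma=\sqrt{1-c^2}$. An error circle of unit radius requires frequency $\sqrt\varsigma$, so the slew rate is $\varsigma^{3/2}=(1-c^2)^{3/4}$. The next theorem shows that this is never optimal, and that its exponent is wrong as $c\to1$.

\begin{theorem}\label{thm:floor}
For $0\leq c<1$, we have $\Gamma(c)\leq\Gamma_\star(1-c^2)^{3/4}$ and
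\begin{equation}\label{eq:floor}
\tfrac16(1-c)^{5/6}\leq\Gamma(c)\leq3(1-c)^{5/6}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $(e_0,\lambda_0)$ be the rosette in the plane orthogonal to $\ez$. Then $e(t)=e_0(\sqrt\varsigma\,t)$ and $\lambda(t)=a+\varsigma\lambda_0(\sqrt\varsigma\,t)$ form a relaxed motion with $u\equiv1$. Each jump has angle at most $2\alpha_\star\varsigma$. This proves the first bound.

For the upper bound in~\eqref{eq:floor}, set
\[
\delta=1-c,\quad q=\delta^{2/3},\quad\theta=\arccos(1-q),\quad h=1.1\,\delta^{-1/6}.
\]
Keep $u\equiv1$, and keep $\lambda$ in a fixed plane containing $\ez$. Tilt $\lambda$ from $\ez$ by $\theta$ for a time $h$, then by $-\theta$ for a time $h$. Next hold $\lambda=\ez$ for a time $2h(q-\delta)/\delta$. Repeat this cycle, reversing the order of the tilts each time. Start with velocity $h(q-\delta)\ez$.

The axial acceleration is $-(q-\delta)$ during the tilts and $\delta$ during the hold. The axial motion is therefore periodic, with range $h^2q(q-\delta)/(2\delta)\leq\frac12h^2\delta^{1/3}$. The lateral motion goes back and forth, from rest to rest, over the distance $h^2\sin\theta\leq\sqrt2h^2\delta^{1/3}$. After centering, $\|e\|\leq\frac34h^2\delta^{1/3}<1$. A cycle lasts $2hq/\delta$ and has slew $4\theta\leq2\pi\sqrt q$. The mean rate is at most $(\pi/1.1)\delta^{5/6}<3\delta^{5/6}$.

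For the lower bound, let $L=9/\sqrt\delta$ and $S_0=\frac32\delta^{1/3}$. Suppose that a motion on $[0,L]$ has $\|e\|<1$ and slew at most $S_0$. Extend $\lambda$ to $\RR$ by its endpoint values. With $\tau=2/\sqrt{S_0}$, define
\[
\bar\lambda(t)=\frac1{2\tau}\int_{-\tau}^{\tau}\lambda(t+r)\dd r,\qquad p(t)=\sin^2\Bigl(\frac{\pi t}L\Bigr)\bar\lambda(t).
\]
The first and second derivatives of $\bar\lambda$ have $L^1$ norms at most $S_0$ and $S_0/\tau$. Both $p$ and $\dot p$ vanish at $0$ and $L$. Two integrations by parts give
\begin{equation}\label{eq:testupper}
\int_0^Lp\cdot\ddot e\leq\int_0^L\|\ddot p\|\leq\frac{4\pi}L+\frac{2\pi S_0}L+\frac{S_0}\tau .
\end{equation}
On the other hand, $\int_\RR\|\lambda(t+r)-\lambda(t)\|^2\dd t\leq|r|S_0^2$. Averaging over $r$ shows that $\int_\RR(1-\bar\lambda\cdot\lambda)\leq\tau S_0^2/4$. Since $S_0<\pi/2$, we also have $\bar\lambda\cdot\lambda\geq0$, and so $\bar\lambda\cdot\ddot e\geq\bar\lambda\cdot\lambda-c$. Thus
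\begin{equation}\label{eq:testlower}
\int_0^Lp\cdot\ddot e\geq\frac{\delta L}2-\frac{\tau S_0^2}4 .
\end{equation}
Combining~\eqref{eq:testupper} and~\eqref{eq:testlower} yields
\[
4.5\sqrt\delta\leq S_0^{3/2}+7\pi/L<4.3\sqrt\delta,
\]
a contradiction. Hence $G(c,L)\geq S_0$, and~\eqref{eq:linear} gives $\Gamma(c)\geq S_0/L=\delta^{5/6}/6$.
\end{IEEEproof}

\begin{remark}
A small tilt $\theta$ costs slew of order $\theta$ but sheds thrust of order $\theta^2$. Rare large tilts are therefore cheaper than the permanent tilt of order $\delta^{1/2}$ used by coning. The axial tolerance limits their useful size to order $\delta^{1/3}$.
\end{remark}

\subsection{Arbitrary Smooth References}

As $\Delta\to0$, the preceding motions become fast compared with a fixed command. The command can then be frozen on short intervals. This use of a constant-coefficient cell problem is standard in multiscale variational problems; see, for example,~\cite{AM}.

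\begin{theorem}\label{thm:general}
Fix $U,T>0$ and a smooth reference on $[0,T]$ with command $a$. As $\Delta\to0$,
\begin{equation}\label{eq:general}
\calS_\Delta(a;[0,T])=\sqrt{\frac U\Delta}\int_0^T\Gamma\Bigl(\frac{\|a(t)\|}U\Bigr)\dd t+O(\Delta^{-3/8}).
\end{equation}
The integral is positive if and only if $\|a(t)\|<U$ for some $t$.
\end{theorem}

\begin{IEEEproof}
Denote the integral by $Q$. Divide $[0,T]$ into $N=\lceil\Delta^{-3/8}\rceil$ intervals $I_j$ of length $\tau=T/N$. Because $\Gamma$ is continuous, the mean value theorem provides $t_j\in I_j$ with $\sum_j\tau\,\Gamma(\|a(t_j)\|/U)=Q$.

Put $\epsilon=\frac12\tau^3\max\|\dot a\|=O(\Delta^{9/8})$. For small $\Delta$ we have $\epsilon<\Delta$, and~\eqref{eq:freeze} gives
\[
\calS_{\Delta+\epsilon}(a(t_j);I_j)\leq\calS_\Delta(a;I_j)\leq\calS_{\Delta-\epsilon}(a(t_j);I_j).
\]
Sum over $j$ and apply~\eqref{eq:splice},~\eqref{eq:scale}, and~\eqref{eq:linear}:
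\[
\frac{Q\sqrt U}{\sqrt{\Delta+\epsilon}}-3\pi N\leq\calS_\Delta(a;[0,T])\leq\frac{Q\sqrt U}{\sqrt{\Delta-\epsilon}}+3\pi N .
\]
Since $(\Delta\pm\epsilon)^{-1/2}=\Delta^{-1/2}+O(\Delta^{-3/8})$, this proves~\eqref{eq:general}. The last assertion follows from Proposition~\ref{prop:profile} and~\eqref{eq:floor}.
\end{IEEEproof}

\section{Application to Multirotor UAVs}\label{sec:uav}

Theorem~\ref{thm:freefall} limits the ultimate bound that any controller can achieve with a given amount of rotation. Its sharpness requires neither instantaneous turns nor large thrust.

\begin{corollary}\label{cor:uav}
Let the reference be a sustained free fall. Every trajectory of~\eqref{eq:uav} with $\limsup_{t\to\infty}\|e(t)\|\leq\Delta$ satisfies
\begin{equation}\label{eq:limit}
\liminf_{T\to\infty}\frac1T\int_0^T\|\omega\|\dd t\geq\Gamma_\star\sqrt{\frac{U_1}{m\Delta}} .
\end{equation}
For every $\Omega$ larger than the right side, there is a smooth trajectory with $u_1\equiv U_1$, bounded $\omega$ and $u_2$, and $\sup\|e\|<\Delta$, along which $\|\omega\|$ has long-run mean $\Omega$.
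\end{corollary}

\begin{IEEEproof}
For each $\Delta'>\Delta$, we eventually have $\|e\|<\Delta'$. Apply~\eqref{eq:main} from that time onward, use $\|\dot\lambda\|\leq\|\omega\|$, and let $\Delta'\to\Delta$.

For the converse, replace every jump of the rosette by the same short, smooth, monotone turn in its plane. Then $\lambda(t+2b_\star)=z\lambda(t)$, and the mean slew rate remains $\Gamma_\star$. Because $z\neq1$, the conditions $\dot e(2b_\star)=z\dot e(0)$ and $e(2b_\star)=ze(0)$ select a unique planar solution of $\ddot e=\lambda$. It satisfies $e(t+2b_\star)=ze(t)$ and converges uniformly to the rosette as the turns are shortened. Thus $\rho=\sup\|e\|$ tends to one.

With $\tau=\Gamma_\star/\Omega$, the motion $U\tau^2e(t/\tau)$ has thrust acceleration $U$ and mean slew rate $\Omega$. Its largest error is $\rho U\Gamma_\star^2/\Omega^2$, which is less than $\Delta$ when $\rho$ is close to one. Lift it to~\eqref{eq:uav} as in Section~\ref{sec:problem}.
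\end{IEEEproof}

The aircraft simulated in~\cite{WW} has $m=2.09$~kg and $U_1=2.75$~N. For $\Delta=15$~cm, about the peak error reported there, the bound~\eqref{eq:limit} is $2.83$~rad/s. The corresponding rosette turns once every $0.70$~s. Over that paper's $2.5$~s ballistic arc,~\eqref{eq:main} places the least slew between $2.0$ and $7.1$~rad. For $\Delta=1$~cm, it lies between $22.3$ and $27.4$~rad.

A minimum thrust also changes the cost of the dive used in~\cite{WW} to rule out exact tracking. Let $a(t)=J(t-t_0)\ez$, with $J>0$, on an interval containing all times at which $\|a\|\leq U$. With zero minimum thrust, one half-turn suffices for every positive tolerance. With $U>0$, Theorem~\ref{thm:general} gives
\[
\calS_\Delta\sim\frac{2U^{3/2}}{J\sqrt\Delta}\int_0^1\Gamma(c)\dd c\qquad\text{as }\Delta\to0,
\]
so the rotation required by a single crossing grows without bound.

\section{Conclusions}\label{sec:conclusions}

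For a drag-free vehicle with a positive minimum thrust, the least rotation needed to imitate free fall was determined up to an additive constant. The sharp rate belongs to a nonperiodic rosette. For general smooth references, with thrust unbounded above, the leading cost is the integral of one profile, which vanishes with exponent $5/6$ at the minimum thrust.

Several questions remain. The exact value of $\Gamma(c)$ was not found for $0<c<1$, and uniqueness of the optimal free-fall motion was not proved. Upper limits on thrust, angular rate, or torque leave all the lower bounds valid, but they may raise the optimal cost. Finally, the constructions are open loop. A natural next step is a PCT feedback law whose rotation approaches~\eqref{eq:general}.

\appendix[Deferred Proofs]

\subsection{Proof of Lemma~\ref{lem:smooth}}
\begin{IEEEproof}
Take a relaxed motion with $\max_I\|e\|<\Delta$. Sample $\lambda$ on a fine partition to obtain a step function. By the triangle inequality on $\mathbb{S}^2$, the slew does not increase. Replace each step by a short smooth monotone turn along a shortest great-circle arc. The resulting smooth direction can be made arbitrarily close to $\lambda$ in $L^1$.

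Keep the bounded function $u$ and the initial values of $e$ and $\dot e$. The new error is then uniformly close to the old one, so the strict tolerance is retained.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:splice}}
\begin{IEEEproof}
Restricting a motion to the subintervals proves the first inequality in~\eqref{eq:splice}. For the second, it suffices to join motions $e_-$ and $e_+$ on two intervals meeting at $t_1$, at an extra cost of at most $3\pi$. After a small translation of $e_+$, we may assume that $d=e_+(t_1)-e_-(t_1)\neq0$.

Follow $e_-$ until $t_1-h$, and follow $e_+$ from $t_1+h$. In between, apply constant thrust vectors $f_1$ and $f_2$, each for a time $h$. Matching velocity and position is a nonsingular linear system of the form
\[
h(f_1+f_2)=O(1),\qquad\tfrac12h^2(3f_1+f_2)=d+O(h)
\]
as $h\to0$. Hence $h^2f_1=d+O(h)$ and $h^2f_2=-d+O(h)$. For small $h$, both thrusts have norm greater than $U$. The connecting path stays within $O(h)$ of the segment from $e_-(t_1)$ to $e_+(t_1)$, so it meets the tolerance. The result is a relaxed motion with at most three new jumps, and Lemma~\ref{lem:smooth} applies.

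For~\eqref{eq:freeze}, keep $u$, $\lambda$, and the initial state while replacing $a$ by $\tilde a$. The error changes by at most $\eta\tau^2/2$.
\end{IEEEproof}

\end{document}
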